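# The Recourse of Exact Low-Rank Approximation on Integer Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

In consistent low-rank approximation, the rows of an $n\times d$ matrix arrive one at a time, and we maintain a rank-$k$ subspace. The recourse is the total squared Frobenius distance between consecutive projections. Woodruff and Zhou (ICLR 2026) state that one row moves the optimal subspace by at most $8$, so that exact solutions need only $O(n)$ recourse. We show that this is false, and we determine the correct bound for integer matrices with entries of magnitude at most $M$. If $\min\{k,d-k\}$ and $n/d$ exceed an absolute constant and $nM\ge d^2$, then the worst-case recourse of maintaining an exactly optimal subspace is

$$\Theta\Big(n\cdot\min\big\{k,\ d-k,\ (d^2\log(nM))^{1/3}\big\}\Big).$$

Without the condition $nM\ge d^2$, our bounds differ by a factor $O(\log^{1/3}d)$. The upper bound is online, holds for every update, and allows deletions. The lower bound uses only insertions of rows with at most two nonzero entries, and holds even if the stream is known in advance. In particular, the trivial $O(nk)$ bound is tight for entries in $\{0,\pm1\}$ once $d\ge k^{3/2}$.

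We also consider the $(1+\varepsilon)$-approximation algorithm that outputs the optimal subspace of an online ridge leverage score sample. For large $k$ and small $\varepsilon$, we show that it can incur recourse $\Omega(k^{5/3}/\varepsilon^2)$, even when every prefix of the stream has constant condition number.

## 1 Introduction

Low-rank approximation summarizes a data matrix $A\in\mathbb R^{n\times d}$ by a $k$-dimensional subspace close to its rows. Under the Frobenius loss, one seeks a rank-$k$ orthogonal projection $P$ minimizing $\|A-AP\|_F^2$. The truncated singular value decomposition (SVD) solves this problem exactly, and its output is commonly used as a set of features for other tasks.

**Data streams and consistency.** When observations arrive over time, the subspace must be updated, and anything built on it must follow. Woodruff and Zhou [WZ26] introduced consistent low-rank approximation to account for this cost. For $(1+\varepsilon)$-approximation on integer matrices, they give an upper bound of $\frac{k^{3/2}}{\varepsilon^2}\operatorname{polylog}(ndM)$ on the recourse, along with a lower bound of $\Omega(\frac k\varepsilon\log\frac nk)$.

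**Stability of the optimum.** A basic question in this model is how much the optimal subspace itself moves. Both extremes appear in [WZ26]. The introduction raises the possibility that exact solutions require recourse $\Omega(nk)$. Lemma 2.3 then asserts that each row causes recourse at most $8$, a claim also reported in [WCJ+26, Section 7.5.2].

Two results of [WZ26] are derived from that lemma. Theorem 2.4 gives $O(n)$ recourse for exact solutions. Theorem 1.2 gives $O(\frac{k}{\varepsilon^2}\log^3n)$ recourse for approximate solutions on well-conditioned streams.

The proof of the lemma takes the part of the old optimal subspace orthogonal to the new row and treats it as a span of eigenvectors. In general it is not one. Over the reals, a single row can cause recourse $\Omega(k)$ (Remark 3.4). That example needs entries with $\Omega(k)$ bits, so it leaves open whether the optimum is stable in the bounded-integer model of [WZ26], at least on average over a stream. This is the question we answer.

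### 1.1 Our Contributions

**Formal model.** Fix $1\le k<d$ and an integer $M\ge1$. The rows of $A\in\{-M,\dots,M\}^{n\times d}$ arrive in order, and $A^{(t)}$ consists of the first $t$ rows. An *optimal solution* at time $t$ is a rank-$k$ orthogonal projection $P_t$ minimizing $\|A^{(t)}-A^{(t)}P_t\|_F^2$. As in [WZ26], the recourse is $\sum_{t=2}^n\|P_t-P_{t-1}\|_F^2$. Each term is at most $2\bar k$, where

$$\bar k=\min\{k,d-k\}.$$

We do not restrict time or space.

**Theoretical results.** Our main result is a lower bound that applies to every sequence of optimal solutions. Randomization, tie-breaking and knowledge of the future therefore do not help.

**Theorem 1.1.** *There is an absolute constant $C$ such that the following holds whenever $\bar k\ge C$, $n\ge Cd$ and $M\ge1$. There is a stream of $n$ rows in $\{-M,\dots,M\}^d$, each with at most two nonzero entries, on which every sequence of optimal solutions has recourse*

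$$\Omega\Big(n\cdot\min\big\{\bar k,\ (d^2\log(nM/d))^{1/3}\big\}\Big).$$

After an initial segment, the stream simply cycles through the standard basis vectors. Our second result shows that the exponent $2/3$ of $d$ cannot be increased.

**Theorem 1.2.** *Let $A$ and $A'$ be integer matrices with at most $n$ rows, $d$ columns and entries of magnitude at most $M$. Suppose they differ by the insertion, deletion or modification of one row. For every optimal solution $P$ for $A$, there is an optimal solution $P'$ for $A'$ with*

$$\|P-P'\|_F^2=O\Big(\min\big\{\bar k,\ (d^2\log(ndM))^{1/3}\big\}\Big).$$

In the range of Theorem 1.1, the two bounds agree up to a constant when $nM\ge d^2$, and always up to $O(\log^{1/3}d)$. For example, take $M=1$ and $d^2\le n\le\operatorname{poly}(d)$. The worst-case recourse per row is then $\Theta(k^{2/3}\log^{1/3}k)$ if $d=2k$, and $\Theta(k)$ if $d\ge k^{3/2}$.

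The construction also applies to the algorithm behind [WZ26, Theorem 1.2]. That algorithm samples rows by their online ridge leverage scores and outputs an optimal solution for the sample. We call it *sample-then-SVD* and define it in Section 5.

**Theorem 1.3.** *There are absolute constants $C,\varepsilon_0>0$ such that the following holds for $k\ge C$ and $0<\varepsilon\le\varepsilon_0$. There is a stream with $n,d=\Theta(k/\varepsilon^2)$ and entries in $\{0,\pm1\}$, every prefix of which has condition number $O(1)$, on which sample-then-SVD has recourse*

$$\Omega\Big(\frac{k}{\varepsilon^2}\min\big\{k,\ (k/\varepsilon^2)^{2/3}\big\}\Big).$$

For fixed $\varepsilon$, this is $\Omega(k^{5/3})$, whereas the bound stated for this algorithm is $O(k\log^3k)$. Theorem 1.3 concerns this particular algorithm. Our instances have very small spectral gaps, and we claim no new lower bound for arbitrary $(1+\varepsilon)$-approximation algorithms.

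**Organization of the paper.** Section 2 proves the upper bound. Section 3 analyzes an unstable family of real matrices. Section 4 simulates that family with small integers and proves Theorem 1.1. Section 5 proves Theorem 1.3.

### 1.2 Related Work

#### 1.2.1 Related Work: Consistency and Perturbation Theory

The model of [WZ26] follows work on consistent clustering [LV17, FLNS21]. The instability of spectral projections is much older. Krein gave a rank-one perturbation of an operator for which the difference of spectral projections is not Hilbert–Schmidt [Kre53, KM06]. Anderson's orthogonality catastrophe [And67] is a related phenomenon. These results do not concern matrices of bounded precision.

Our real example is a path with geometrically decreasing weights, as in Wilson's numerical renormalization group [Wil75]. The idea of pairing its vertices, strongest edge first, is familiar from [DM80].

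On the arithmetic side, we use Mahler's method of controlling root separation through the discriminant [Mah64]. A related integrality argument bounds the low-rank cost from below in [CW09, WZ26]. Our construction produces an exponentially small number from small entries, as anti-Hadamard matrices do [GS84], and then raises it to high powers. This mechanism also underlies the nonsymmetric integer matrices with two very close eigenvalues in [ALPS22], which are built from Mignotte's polynomials [Mig82]. Here we need a symmetric matrix with many scales of close eigenvalues and controlled eigenvectors, and the configuration must recur as rows arrive.

#### 1.2.2 Related Work: Strawman Approaches

**Clearing denominators.** A path with $L$ geometrically decreasing weights becomes an integer matrix with entries $2^{\Omega(L)}$. For polynomially bounded entries, this gives only logarithmic recourse per row.

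**One chain per weight.** A chain of $O(i)$ coordinates with constant entries can simulate the weight $2^{-i}$. This uses $\Theta(L^2)$ coordinates in total, so it stops at $L=\Theta(\sqrt d)$.

**Using the path once.** A path of length $L$ is used up after $L$ rows, having caused recourse $O(L^2)$. Building its simulation takes $\Omega(d)$ rows. To get recourse $\Omega(L)$ per row, we must use the same coordinates many times.

### 1.3 Technical Overview

**Warm-up: real entries.** Take a path whose edge weights decrease rapidly. Its eigenvectors are close to $e_1\pm e_2$, $e_3\pm e_4$, and so on, and each pair has one positive and one negative eigenvalue. Adding $e_1e_1^\top$ effectively removes the first vertex. The pairs become $(2,3),(4,5),\dots$, so almost every vertex changes its partner. Adding $e_2e_2^\top$ changes the partners again. On a path of length $L$, each such step moves the positive eigenspace by $\Omega(L)$.

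**Upper bound.** Group the eigenvalues by the dyadic scale of their distance from the $k$-th eigenvalue. We show that each occupied scale contributes $O(1)$ recourse. If $N$ scales are occupied, they contribute a factor $2^{-\Omega(N^3)}$ to a discriminant. The discriminant is a nonzero integer with $O(d^2)$ factors, so $N^3=O(d^2\log(ndM))$.

**Small integer entries.** Suppose the entries must be constants. We represent each path vertex by a coordinate called a *hub*, with $O(g)$ auxiliary coordinates. A *tail* attached to each hub places the relevant eigenvalues near a number $\mu$ with $|\mu|=2^{-\Theta(g)}$. An *attenuator* with $r\le g$ cells multiplies the hub's value by roughly $\mu^r$, which gives $g$ widely spaced scales. *Links* of length $O(g)$ join neighboring attenuators and supply $g$ finer scales at each of these. We obtain $L=g^2$ scales in dimension $O(gL)=O(L^{3/2})$.

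**Reusing the construction.** The attenuators work for every sufficiently small nonzero $\mu$. Inserting a basis vector deep in a tail effectively removes that hub from the path. Once this has been done at the same depth in every tail, the tails are identical again, and the whole path reappears at a new value of $\mu$. We can repeat this at $\Omega(g)$ depths. One pass through the basis vectors thus costs $\Omega(gL^2)=\Omega(dL)$. A full pass adds the identity matrix, so every later pass costs as much.

### 1.4 Preliminaries

We treat rows as column vectors and write $e_i$ for the standard basis vectors. The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $X=Y+O(\eta)$ means $\|X-Y\|=O(\eta)$. The condition number of a matrix is the ratio of its largest and smallest nonzero singular values. Logarithms are to base $2$.

A *top projection* of rank $r$ of a symmetric matrix projects onto the span of orthonormal eigenvectors for its $r$ largest eigenvalues, with ties broken arbitrarily. *Bottom projections* are defined likewise. We use the following standard facts.

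**Fact 1.4.** *The optimal solutions for $A$ are the rank-$k$ top projections of $A^\top A$.*

**Fact 1.5.** *Let $E$ project onto the eigenvectors of a symmetric matrix with eigenvalue greater than $\theta$. For every top projection $P$, the ranges of $P$ and $E$ are nested, so $\|P-E\|_F^2=|\operatorname{rank}P-\operatorname{rank}E|$. A symmetric rank-one update changes $\operatorname{rank}E$ by at most one. The same holds for eigenvalues less than $\theta$ and bottom projections.*

**Fact 1.6.** *Let $H=\begin{pmatrix}H_0&V^\top\\ V&T\end{pmatrix}$ be symmetric with $T\succ0$, and let $\Phi=H_0-V^\top T^{-1}V$ be its Schur complement. Then $H$ and $\Phi$ have the same number of negative eigenvalues. Among vectors with first block $x$, the quadratic form of $H$ is minimized at $v=(x,-T^{-1}Vx)$. The minimum is $x^\top\Phi x$, and $Hv=(\Phi x,0)$.*

Finally, for fixed reals $b_0,b_r,c$, the Cauchy–Schwarz inequality gives

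$$\min_{b_1,\dots,b_{r-1}}\ \sum_{p=1}^r(b_p-cb_{p-1})^2=\frac{(b_r-c^rb_0)^2}{1+c^2+\dots+c^{2(r-1)}}.\tag{1}$$

## 2 A Simple Algorithm for Exact Solutions

The algorithm recomputes the SVD after each update, taking care only with ties.

> **Algorithm 1.** *Input:* $B=A^\top A$, an optimal solution $P$, and an update $B'=B\pm aa^\top$.
>
> 1. Let $\theta$ be the $k$-th largest eigenvalue of $B$.
> 2. Let $Y=\operatorname{range}(P)\cap\ker(B-\theta I)\cap a^\perp$.
> 3. Take the span of $Y$ and the eigenvectors of $B'$ with eigenvalue greater than $\theta$.
> 4. Bring its dimension to $k$ by adding eigenvectors of $B'$ with the largest remaining eigenvalues, or dropping those with the smallest. Return the projection $P'$ onto the result.

Call an integer $j$ an *occupied scale* if some eigenvalue $\lambda$ of $B$ or $B'$ satisfies $2^j\le|\lambda-\theta|<2^{j+1}$. Let $N$ be the number of occupied scales. Let $E$ and $E'$ project onto the eigenvectors of $B$ and $B'$, respectively, with eigenvalue greater than $\theta$.

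We first show that each occupied scale contributes a constant.

**Lemma 2.1.** $\|E-E'\|_F^2\le64N$.

*Proof.* The argument works for any real $\theta$, so by symmetry assume $B'=B+aa^\top$. Let $(v_p)$ and $(v'_q)$ be orthonormal eigenbases of $B$ and $B'$, with eigenvalues $\lambda_p$ and $\lambda'_q$. Put $c_{pq}=\langle v_p,v'_q\rangle$, $\alpha_p=\langle a,v_p\rangle$ and $\beta_q=\langle a,v'_q\rangle$. Then

$$(\lambda'_q-\lambda_p)c_{pq}=\alpha_p\beta_q.$$

Moreover, $\|E-E'\|_F^2$ is the sum of $c_{pq}^2$ over the pairs for which exactly one of $\lambda_p,\lambda'_q$ exceeds $\theta$.

Consider the pairs with $\lambda_p\le\theta<\lambda'_q$ for which the larger of the two distances to $\theta$ lies in $[2^j,2^{j+1})$. They exist only if $j$ is occupied. They form two product sets, according to whether $\theta-\lambda_p\ge2^j$. On either product set $I\times I'$, we have $2^j\le\lambda'_q-\lambda_p\le2^{j+2}$.

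Let $x=\|\alpha_I\|\,\|\beta_{I'}\|$. A submatrix of the orthogonal matrix $(c_{pq})$ has norm at most one, so

$$x\ge\sum_{I\times I'}\alpha_pc_{pq}\beta_q=\sum_{I\times I'}\frac{\alpha_p^2\beta_q^2}{\lambda'_q-\lambda_p}\ge\frac{x^2}{2^{j+2}}.$$

Hence $x\le2^{j+2}$ and $\sum_{I\times I'}c_{pq}^2\le x^2/4^j\le16$. These pairs contribute at most $32N$ over all scales. The pairs with $\lambda'_q\le\theta<\lambda_p$ are handled in the same way, using $-c_{pq}$. ∎

Next, we use integrality to limit the number of occupied scales.

**Lemma 2.2.** *If $B$ and $B'$ are positive semidefinite integer matrices of norm at most $\Lambda$, where $\Lambda\ge2$, then $N=O((d^2\log\Lambda)^{1/3})$.*

*Proof.* The distinct eigenvalues of $B$ and $B'$ are the roots of the minimal polynomial of $B\oplus B'$. This is a monic squarefree integer polynomial of degree at most $2d$. Its discriminant is a nonzero integer, so the product of the pairwise distances between its roots is at least $1$.

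Choose roots $x_1,\dots,x_N$, one from each occupied scale, in decreasing order of scale. Then $|x_p-\theta|\le2^{2-p}\Lambda$, so $|x_p-x_q|\le2^{3-p}\Lambda$ for $p<q$. Every other distance is at most $\Lambda$, and there are at most $2d^2$ distances. Taking logarithms gives

$$2d^2\log\Lambda\ge\sum_{1\le p<q\le N}(p-3)=\binom N2\frac{N-8}{3}.$$

The bound follows. ∎

*Proof of Theorem 1.2.* A modification is a deletion followed by an insertion, so it suffices to analyze Algorithm 1. The space $Y$ lies in $\ker(B'-\theta I)$. Step 3 therefore gives a top projection of $B'$, and Step 4 preserves this property. Thus $P'$ is optimal.

Write $P=E+F$, where $F$ projects onto $\operatorname{range}(P)\cap\ker(B-\theta I)$. The space $Y$ has codimension at most one in the range of $F$. By Fact 1.5, Step 4 changes the dimension by at most two. Hence

$$\|P-P'\|_F\le\|E-E'\|_F+1+\sqrt2.$$

Now apply Lemmas 2.1 and 2.2 with $\Lambda=ndM^2$, together with the trivial bound $2\bar k$. ∎

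## 3 Instability of Graded Paths

We now prove a version of the warm-up that tolerates the errors of our simulation. Let $\rho\ge2^{20}$ be a sufficiently large integer. Through Section 4.1, the constants in $O(\cdot)$ do not depend on $\rho$.

Let $L$ be even, let $J$ be the adjacency matrix of the path on $\{1,\dots,L\}$, and put $\tau=(\rho L)^{-2}$. The adjacency matrix of a path with an even number of vertices has an inverse with entries in $\{0,\pm1\}$. In particular, $\|J^{-1}\|\le L$.

**Definition 3.1.** A *graded path* is a sequence of matrices

$$\Phi_t=D\tilde JD+\Delta\sum_{i\le t}e_ie_i^\top,\qquad 0\le t\le L,$$

where $D=\operatorname{diag}(s_1,\dots,s_L)$ is invertible, $\tilde J$ is symmetric, $\Delta$ is real, and

$$\|\tilde J-J\|\le\tau,\qquad |s_{i+1}|\le|s_i|/\rho,\qquad s_1^2\le\tau|\Delta|.$$

An index $i<L$ is *regular* if $|s_{i+1}|=|s_i|/\rho$.

We first find two approximate eigenvectors for each pair that starts at a regular index.

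**Lemma 3.2.** *Let $i>t$ be regular with $i-t$ odd. Let $\eta\in\{\pm1\}$ and $\lambda=\eta s_is_{i+1}$. There is a vector $x$ such that both $x$ and $\Phi_tx/\lambda$ equal $e_i+\eta e_{i+1}+O(1/\rho)$.*

*Proof.* Write $\Phi_t=D\hat JD$, where

$$\hat J=\tilde J+\operatorname{diag}(\Delta/s_1^2,\dots,\Delta/s_t^2,0,\dots,0).$$

Let $Z$ be the leading $(i+1)\times(i+1)$ block of $\hat J$, and partition it after the first $t$ coordinates. Its first diagonal block has an inverse of norm at most $2\tau$, and its off-diagonal block has norm at most $3$. Eliminating the first block leaves $J'+O(\tau)$, where $J'$ is the adjacency matrix of the path on $\{t+1,\dots,i+1\}$. This path has an even number of vertices, so $\|J'^{-1}\|\le L$. Block inversion gives

$$Z^{-1}=(0\oplus J'^{-1})+O(\tau L^2)=(0\oplus J'^{-1})+O(\rho^{-2}).$$

Let $y=Z^{-1}(\eta s_{i+1}e_i+s_ie_{i+1})$, padded with zeros to length $L$, and let $x=D^{-1}y$. We have $J'e_{i+1}=e_i$ and $J'(e_i-e_{i-2}+\dots\pm e_{t+1})=e_{i+1}$. Therefore

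$$y=\eta s_{i+1}e_{i+1}+s_i(e_i-e_{i-2}+\dots\pm e_{t+1})+O(\rho^{-2}|s_i|).$$

The error is supported on the first $i+1$ coordinates, where $D^{-1}$ has norm $1/|s_{i+1}|=\rho/|s_i|$. Also $|s_i/s_{i-2p}|\le\rho^{-2p}$. Hence $x=e_i+\eta e_{i+1}+O(1/\rho)$.

On the first $i+1$ coordinates, $\Phi_tx=D\hat Jy$ equals $\lambda(e_i+\eta e_{i+1})$ exactly. On any remaining coordinates, $\hat Jy$ has norm at most $|y_{i+1}|+\tau\|y\|=O(|s_i|)$. So $\Phi_tx$ has norm $O(|s_is_{i+2}|)=O(|\lambda|/\rho)$ there. ∎

These vectors determine how the negative eigenspace meets each pair, even in the presence of auxiliary coordinates.

**Lemma 3.3.** *Let $H$ be as in Fact 1.6, with Schur complement $\Phi_t$ and $\|T^{-1}V\|\le4/\rho$. Let $E$ project onto the negative eigenspace of $H$, and let $U=I-2E$. If $i>t$ is regular and $i-t$ is odd, then*

$$Ue_i=\chi e_{i+1}+O(1/\rho),\qquad Ue_{i+1}=\chi e_i+O(1/\rho),$$

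*where $\chi=\operatorname{sign}(s_is_{i+1})$.*

*Proof.* Take $x$ and $\lambda$ from Lemma 3.2, and let $v=(x,-T^{-1}Vx)$. Both $v$ and $Hv/\lambda$ equal $e_i+\eta e_{i+1}+O(1/\rho)$. Thus $\|(H/\lambda-I)v\|=O(1/\rho)$.

Every eigenvalue $\theta$ of $H$ with $\theta/\lambda\le0$ satisfies $|\theta/\lambda-1|\ge1$. The component of $v$ in the sum of these eigenspaces therefore has norm $O(1/\rho)$. It follows that

$$U(e_i+\eta e_{i+1})=\eta\chi(e_i+\eta e_{i+1})+O(1/\rho).$$

Add and subtract the equations for $\eta=1$ and $\eta=-1$. ∎

**Remark 3.4.** This already disproves [WZ26, Lemma 2.3]. Take $L=2k$, $\tilde J=J$, $\Delta=1$ and $s_i=\rho^{-i-1}$ with $\rho\ge L$, and use no auxiliary coordinates. Since an odd path is singular, $\det\Phi_1=\det\Phi_0\ne0$. By Fact 1.5, both matrices have exactly $k$ positive eigenvalues.

As $\rho\to\infty$, the matrix $U$ for $\Phi_0$ tends to the permutation $(1\,2)(3\,4)\cdots$. The one for $\Phi_1$ tends to the map that fixes $e_1$, negates $e_{2k}$, and swaps the pairs $(2,3),(4,5),\dots$. Their squared Frobenius distance tends to $4k$. So appending the row $e_1$ to $A=(I+\Phi_0)^{1/2}$ causes recourse tending to $k$.

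## 4 Recourse Lower Bound

### 4.1 Simulating a Graded Path with Small Integers

**Parameters.** Fix integers $\ell\ge1$ and $g\ge10$, a sign $\sigma\in\{\pm1\}$, and a positive multiple $L$ of $100$ with $L\le g^2\ell$. Put $h=\rho^\ell$ and $K=g\ell$. Then $L\le K^2\le\rho^K=h^g$, so

$$\tau\ge h^{-2g-2}.\tag{2}$$

For $1\le i\le L$, let

$$r_i=\lceil i/K\rceil\in\{1,\dots,g\},\qquad \delta_i=\rho^{-((i-1)\bmod K)}\in(h^{-g},1].$$

For $i<L$, write

$$h^{-10g}\delta_i\delta_{i+1}=c_ih^{-m_i},$$

where $c_i\in\{1,\rho,\dots,h/\rho\}$ and $m_i$ is an integer. Then $10g\le m_i\le12g$.

**Construction.** We define a symmetric integer matrix $S$ through its quadratic form. Its first $L$ variables are the hubs $x_1,\dots,x_L$. The form is the sum of the following terms.

- The *tail* of hub $i$ has new variables $y_{i,1},\dots,y_{i,12g}$. With $y_{i,0}=x_i$, it contributes
$$\sum_{p=1}^{12g}(hy_{i,p}-y_{i,p-1})^2.$$

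- The *attenuator* of hub $i$ has new variables $u_{i,p},v_{i,p}$ for $1\le p\le r_i$. Its *output* is $w_i=u_{i,r_i}$. With $u_{i,0}=x_i$, it contributes
$$\sum_{p=1}^{r_i}\Big[h^2u_{i,p}^2+(hv_{i,p}-u_{i,p-1}-u_{i,p})^2\Big].$$

- For $i<L$, *link* $i$ has new variables $q_{i,1},\dots,q_{i,m_i-1}$. With $q_{i,0}=c_iw_i$ and $q_{i,m_i}=w_{i+1}$, it contributes
$$\sum_{p=1}^{m_i}(hq_{i,p}-q_{i,p-1})^2-(h^2-1)w_{i+1}^2.$$

There are at most $26gL$ variables. Each row of $S$ has at most four nonzero off-diagonal entries, each of magnitude at most $h^2/\rho$. The non-hub diagonal entries lie in $[h^2,\,h^2+h^2/\rho^2+2]$, and the hub diagonal entries equal $2$. In particular, every absolute row sum is at most $2h^2$.

To *mark* a variable is to add $\sigma$ to its diagonal entry. For $11g<j<12g$ and $0\le t\le L$, obtain $S_{j,t}$ from $S$ by marking all $y_{i,p}$ with $p>j$, together with $y_{1,j},\dots,y_{t,j}$.

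For $|z|\le1$, partition $S_{j,t}-zI$ as in Fact 1.6, with the hubs first. Distinct hubs have disjoint neighborhoods, so $\|V\|\le2h$. By diagonal dominance,

$$T\succeq\tfrac12h^2I,\qquad\|T^{-1}V\|\le4/h\le4/\rho.\tag{3}$$

We may therefore compute the Schur complement by minimizing over the non-hub variables in any order.

**Tails.** For $11g\le j\le12g$ and $|z|\le1$, define

$$\omega_j(z)=\min_{y:\,y_0=1}\ \sum_{p=1}^{12g}\Big[(hy_p-y_{p-1})^2+(\sigma\mathbf 1_{p>j}-z)y_p^2\Big].$$

In $S_{j,t}-zI$, eliminating tail $i$ leaves $\omega_{j-1}(z)x_i^2$ if $i\le t$, and $\omega_j(z)x_i^2$ otherwise. We first bound the effect of one mark from both sides.

**Lemma 4.1.** *For $11g<j\le12g$ and $|z|\le1$,*

$$h^{-26g}\le\sigma\big(\omega_{j-1}(z)-\omega_j(z)\big)\le h^{-1.9j}.$$

*Moreover, $0<|\omega_j(0)|<h^{-20g}$ for $11g<j<12g$.*

*Proof.* With the convention $y_{12g+1}=0$, a minimizer satisfies

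$$(h^2+b_p)y_p-hy_{p+1}=hy_{p-1},\qquad 1\le p\le 12g,$$

where $|b_p|\le3$. Backward induction gives $y_p=\theta_py_{p-1}$ with $1/(2h)\le\theta_p\le2/h$. Since $2\le h^{0.05}$, we have $h^{-1.05p}\le y_p\le h^{-0.95p}$.

Let $Q,Q'$ be the symmetric bilinear forms defining $\omega_j(z),\omega_{j-1}(z)$, and let $y,y'$ be their minimizers. Since $y_0=y'_0$, stationarity gives $Q(y,y)=Q(y,y')$ and $Q'(y',y')=Q'(y,y')$. Therefore

$$\omega_{j-1}(z)-\omega_j(z)=\sigma y_jy'_j,$$

which proves the first claim. For the second, note that $\omega_{12g}(0)=0$. Hence $\sigma\omega_j(0)$ is a nonempty sum of positive terms, and it is at most $\sum_{p>j}h^{-1.9p}<h^{-20g}$. ∎

**Attenuators.** We next eliminate the attenuators exactly. The coefficient $\nu$ below does not depend on the length of the attenuator, and this is what keeps all hubs at the same value of $\mu$.

**Lemma 4.2.** *There are continuous functions $\nu,\zeta$ on $[-1,1]$ such that eliminating all variables of attenuator $i$ except its output leaves*

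$$\nu(z)x_i^2-\nu(z)w_i^2+\gamma_i\big(w_i-\zeta(z)^{r_i}x_i\big)^2,$$

*where $\gamma_i=\gamma_i(z)\ge1$. This includes the terms of $-zI$ on all $u_{i,p}$ and $v_{i,p}$. Moreover, $z\nu(z)\le0$ and $|\nu(z)|\le|z|$, and $0<|\zeta(z)|\le|z|$ for $z\ne0$.*

*Proof.* Put $\beta=z/(h^2-z)$. Let $\gamma\ge h^2/2$ be the larger root of

$$\gamma+\beta^2/\gamma=h^2-z-2\beta.$$

Set $\zeta=\beta/\gamma$ and $\nu=-\beta(1+\zeta)$. These are continuous in $z$ and satisfy the stated bounds.

Consider one cell, with $u=u_{i,p-1}$, $u'=u_{i,p}$ and $v=v_{i,p}$. The minimum over $v$ of $(hv-u-u')^2-zv^2$ is $-\beta(u+u')^2$. Comparing coefficients shows that the cell then contributes

$$(h^2-z)u'^2-\beta(u+u')^2=\nu u^2-\nu u'^2+\gamma(u'-\zeta u)^2.$$

The terms with $\nu$ telescope over the cells. Applying (1) to the others proves the claim, with $\gamma_i=\gamma/\sum_{p=0}^{r_i-1}\zeta^{2p}\ge1$. ∎

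We can now choose $\mu$ and identify the Schur complement.

**Lemma 4.3.** *For each $11g<j<12g$, there is a real $\mu$ with $0<|\mu|<h^{-20g}$ such that the Schur complements of $S_{j,t}-\mu I$ on the hubs, for $0\le t\le L$, form a graded path. Every $i<L$ not divisible by $K$ is regular.*

*Proof.* Let $f(z)=\omega_j(z)+\nu(z)-z$ and $z_0=h^{-20g}$. The function $\omega_j$ is continuous and nonincreasing. By Lemmas 4.1 and 4.2,

$$f(z_0)\le\omega_j(0)-z_0<0<\omega_j(0)+z_0\le f(-z_0),$$

and $f(0)=\omega_j(0)\ne0$. So $f$ has a nonzero root $\mu\in(-z_0,z_0)$. From now on, take $z=\mu$.

The tail, the term $\nu x_i^2$ and the term $-\mu x_i^2$ cancel exactly for $i>t$. For $i\le t$ they leave $\Delta x_i^2$, where

$$\Delta=\omega_{j-1}(\mu)-\omega_j(\mu),\qquad|\Delta|\ge h^{-26g}.$$

None of the remaining terms depends on $t$.

We next eliminate the links. At $z=0$, identity (1) shows that link $i$ leaves

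$$\frac{h^2-1}{1-h^{-2m_i}}\big(w_{i+1}-h^{-10g}\delta_i\delta_{i+1}w_i\big)^2-(h^2-1)w_{i+1}^2.$$

With $\kappa=(h^2-1)h^{-10g}$, this equals

$$-2\kappa\delta_i\delta_{i+1}w_iw_{i+1}+O(h^{2-20g})(w_i^2+w_{i+1}^2).\tag{4}$$

By (3) and the bound on off-diagonal entries, the minimizing link variables have norm $O(|w_i|+|w_{i+1}|)$ both at $z=0$ and at $z=\mu$. The two minima therefore differ by $O(|\mu|)(w_i^2+w_{i+1}^2)$, and (4) also holds at $z=\mu$.

Let $G=\operatorname{diag}(\delta_i)$, $\Gamma=\operatorname{diag}(\gamma_i)\succeq I$ and $\xi_i=\zeta^{r_i}x_i$. The terms still containing $w$ are

$$(w-\xi)^\top\Gamma(w-\xi)+w^\top Fw,\qquad F=-\kappa GJG+O(h^{2-20g}),$$

where $F$ includes $-\nu I$. Since $\|F\|=O(h^{2-10g})$, their minimum over $w$ is

$$\xi^\top\big(F-F(\Gamma+F)^{-1}F\big)\xi=\xi^\top\big(-\kappa GJG+O(h^{4-20g})\big)\xi.$$

Set $s_i=(-1)^i\sqrt\kappa\,\delta_i\zeta^{r_i}$, which is nonzero because $\mu\ne0$. The last expression is $x^\top D\tilde JDx$ for a symmetric $\tilde J$ with

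$$\|\tilde J-J\|=O\Big(\frac{h^{4-20g}}{\kappa h^{-2g}}\Big)=O(h^{2-8g}).$$

This is at most $\tau$ by (2). Also by (2), $s_1^2\le\zeta^2\le h^{-40g}\le\tau|\Delta|$. Finally, $|s_{i+1}/s_i|=1/\rho$ if $K$ does not divide $i$. Otherwise the ratio is $|\zeta|\rho^{K-1}\le h^{-19g}\le1/\rho$. ∎

### 4.2 The Hard Stream

Fix $\rho$ to be a sufficiently large absolute constant. We first bound the recourse of one pass through the basis vectors.

**Lemma 4.4.** *Let $\bar k$ exceed a sufficiently large absolute constant, let $\ell\ge1$ be an integer, and put $b=2\rho^{2\ell}$. There is a symmetric $W\in\mathbb Z^{d\times d}$, with at most four nonzero off-diagonal entries per row and absolute row sums at most $b$, with the following property. If $P_t$ is any rank-$k$ top projection of $W+\sum_{i\le t}e_ie_i^\top$ for $0\le t\le d$, then*

$$\sum_{t=1}^d\|P_t-P_{t-1}\|_F^2=\Omega\Big(d\cdot\min\{\bar k,(d^2\ell)^{1/3}\}\Big).$$

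*Proof.* Let $R=\min\{\bar k,(d^2\ell)^{1/3}\}$, which we may assume is at least $10^5$. Set

$$L=100\lfloor R/10^5\rfloor,\qquad g=\lfloor d/(52L)\rfloor.$$

Then $R/2000\le L\le R/1000$, $g\ge10$ and $g\ge d/(100L)$. Consequently $g^2\ell\ge R^3/(10^4L^2)\ge L$, so Section 4.1 applies. Take $\sigma=-1$ if $k\le d/2$, and $\sigma=1$ otherwise.

The matrix $S$ has dimension at most $26gL\le d/2$. Extend $S$ and each $S_{j,t}$ to dimension $d$ by a diagonal block with $\bar k-L/2$ entries equal to $-1$ and all others equal to $1$. Let $W=\sigma S$.

Order the coordinates so that the tail variables come first, by decreasing depth and then by increasing hub index:

$$y_{1,12g},\dots,y_{L,12g},\ y_{1,12g-1},\dots,y_{L,12g-1},\ \dots$$

For each $11g<j<12g$, the pass then visits $\sigma S_{j,0},\dots,\sigma S_{j,L}$ consecutively. If $\sigma=-1$, a rank-$k$ top projection of $\sigma S_{j,t}$ is a rank-$\bar k$ bottom projection of $S_{j,t}$. If $\sigma=1$, its complement is one. Fix $j$ and call these bottom projections $Q_t$. We claim that

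$$\|Q_{t+1}-Q_t\|_F^2\ge L/25\qquad\text{for }0\le t<L/100.\tag{5}$$

Take $\mu$ from Lemma 4.3. Let $E_t$ project onto the negative eigenspace of $S_{j,t}-\mu I$, and let $U_t=I-2E_t$. For the rest of the proof, $e_i$ denotes the basis vector of hub $i$.

Consider $t+3\le i\le L-1$ such that $K$ divides neither $i-1$ nor $i$. By (3) and Lemma 3.3, one of $U_te_i$ and $U_{t+1}e_i$ is $\pm e_{i+1}+O(1/\rho)$, and the other is $\pm e_{i-1}+O(1/\rho)$. Their distance is therefore at least $1$. The number of such $i$ is at least $L-t-3-2L/K\ge0.64L$. Hence

$$\|E_{t+1}-E_t\|_F=\tfrac12\|U_{t+1}-U_t\|_F\ge0.4\sqrt L.$$

It remains to compare $E_t$ with $Q_t$. The spectrum of $J$ is symmetric about zero and avoids $(-1/L,1/L)$. So $\tilde J$, and hence $\Phi_0=D\tilde JD$, has exactly $L/2$ negative eigenvalues. Fact 1.6 and the choice of the diagonal block give $\operatorname{rank}E_0=\bar k$. By Fact 1.5,

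$$\|Q_t-E_t\|_F\le\sqrt t\le0.1\sqrt L\qquad\text{for }t\le L/100.$$

The triangle inequality now proves (5). Summing over $t$ and the $g-1$ values of $j$ gives $\Omega(gL^2)=\Omega(dR)$. ∎

Next, we realize a shift of $W$ as a Gram matrix, using either many small rows or a few large ones.

**Lemma 4.5.** *Let $W$ and $b$ be as in Lemma 4.4. In each of the following forms, there is an integer matrix $A_0$ with at most two nonzero entries per row.*

1. *$A_0^\top A_0=W+(b+1)I$, the entries lie in $\{0,\pm1\}$, there are at most $3bd$ rows, and the first rows are $e_1,\dots,e_d$.*
2. *$A_0^\top A_0=W+2b^2I$, the entries have magnitude at most $2b$, and there are at most $6d$ rows.*

*Proof.* For the first form, begin with $e_1,\dots,e_d$. For each $p<q$, add $|W_{pq}|$ copies of $e_p+\operatorname{sign}(W_{pq})e_q$. For each $p$, add $b+W_{pp}-\sum_{q\ne p}|W_{pq}|\ge0$ copies of $e_p$. The Gram matrix is $W+(b+1)I$. The number of rows is at most its trace, which is at most $3bd$.

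For the second form, add the row $e_p+W_{pq}e_q$ for each $p<q$ with $W_{pq}\ne0$. There are at most $2d$ such rows. They give the correct off-diagonal entries and contribute at most $b^2$ to each diagonal entry. The amount still missing from each diagonal entry is an integer in $[0,3b^2]$. By Lagrange's four-square theorem, it is supplied by at most four integer multiples of the corresponding basis vector. ∎

*Proof of Theorem 1.1.* Let $X=\max\{M,n/d\}$, and take the largest integer $\ell$ with $12\rho^{2\ell}\le X$. If $C\ge12\rho^2$, then $\ell\ge1$ and

$$\ell=\Omega(\log X)=\Omega(\log(nM/d)).$$

Take $W$ and $b$ from Lemma 4.4, so that $6b\le X$. Use the first form of Lemma 4.5 if $X=n/d$, and the second form otherwise. In both cases, $A_0$ has at most $n/2$ rows and entries of magnitude at most $M$.

The stream consists of the rows of $A_0$, followed by $e_1,\dots,e_d,e_1,\dots,e_d,\dots$ until it has length $n$. It contains at least $\lfloor n/(2d)\rfloor$ full passes. At the start of each pass, the Gram matrix is $W$ plus a multiple of the identity. Such a shift does not change top projections, so Fact 1.4 and Lemma 4.4 apply to every pass. Summing over the passes proves the theorem. ∎

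## 5 Lower Bound for Sample-then-SVD

Online ridge leverage score sampling [BDM+20] maintains a matrix $\tilde A$ of rescaled input rows. Let $\lambda$ be the optimal rank-$k$ cost of $\tilde A$ divided by $k$. Up to constant factors, the score of a new row $a$ is

$$a^\top(\tilde A^\top\tilde A+\lambda I)^{-1}a,$$

interpreted as a possibly infinite limit when $\lambda=0$. The row is kept with probability $p=\min\{1,\alpha\cdot\text{score}\}$ and rescaled by $1/\sqrt p$, where the oversampling factor satisfies $\alpha\ge\varepsilon^{-2}$. Sample-then-SVD outputs an optimal solution for $\tilde A$ after each row.

We use only one property of this rule: a row with score at least $\varepsilon^2$ is kept without rescaling. Changing the score or $\lambda$ by a constant factor affects only the constants below.

*Proof of Theorem 1.3.* Put $\ell=1$, $b=2\rho^2$ and $d=\lfloor k/(8b\varepsilon^2)\rfloor$. For small enough $\varepsilon_0$, we have $d\ge2k$, so $\bar k=k$. Take $W$ from Lemma 4.4. The stream is the first form of $A_0$ in Lemma 4.5, followed by one pass $e_1,\dots,e_d$. It has $\Theta(d)$ rows.

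The Gram matrix of every prefix has norm at most $\|W+(b+2)I\|\le4b$. The first $d$ rows are orthonormal, and every later Gram matrix is at least $I$. So every prefix has condition number at most $2\sqrt b=O(1)$.

Suppose that all rows so far have been kept without rescaling. Then $\lambda\le4bd/k$. The next row has norm at least one, so its score is at least

$$\frac1{4b+4bd/k}\ge\frac k{8bd}\ge\varepsilon^2.$$

By induction, the sample is always the entire prefix, and the algorithm outputs an exactly optimal solution at every time. By Lemma 4.4, its recourse is $\Omega(d\min\{k,d^{2/3}\})$, as claimed. ∎
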